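\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Comp}{\mathrm{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the tree relations between moments of random Jacobi matrices with zero diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider Jacobi matrices with zero diagonal and off-diagonal entries $\sqrt{a_h}$, where the $a_h$ are positive i.i.d.\ random variables with all moments finite. L\'opez-Garc\'ia and Prokhorov found four formulas, indexed by planar trees, that relate the moments of $a_h$ and the limiting moments of the averaged spectral and empirical measures. We give a short, self-contained proof of all four, with the same trees, colorings and weights, and of the two accompanying identities for sums of coefficients. The proof consists of a classical count of lattice paths and one cancellation identity for uncolored trees, of which the four formulas are special cases.
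\end{abstract}

\section{Introduction}

Fix a probability distribution $\mu$ on $(0,+\infty)$ whose moments
\[
m_k:=\int x^k\,d\mu(x),\qquad k\geq 0,
\]
are all finite, and draw $a_h$, $h\in\mathbb{Z}$, independently from $\mu$. The recurrence
\[
P_{N+1}(z)=zP_N(z)-a_NP_{N-1}(z),\qquad P_0(z)=1,\quad P_1(z)=z,
\]
produces the characteristic polynomials of the matrices
\[
J_N=\begin{pmatrix}
0 & \sqrt{a_1}\\
\sqrt{a_1} & 0 & \ddots\\
 & \ddots & \ddots & \sqrt{a_{N-1}}\\
 & & \sqrt{a_{N-1}} & 0
\end{pmatrix}.
\]
The zeros of $P_N$ carry two natural probability measures, the empirical measure $\sigma_N$ and the spectral measure $\tau_N$ of $J_N$. Their moments are
\begin{equation}\label{eq:measures}
\int x^k\,d\sigma_N(x)=\frac1N\sum_{i=1}^N J_N^k(i,i),\qquad
\int x^k\,d\tau_N(x)=J_N^k(1,1).
\end{equation}
For $k=2n$, the expectations of these quantities tend to limits $\omega_n$ and $\alpha_n$, respectively, as $N\to\infty$.

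The main result of L\'opez-Garc\'ia and Prokhorov \cite[Theorems 4.1--4.4]{LP} expresses $m$ and $\omega$ in terms of $\alpha$, and $m$ and $\alpha$ in terms of $\omega$, as sums over four classes of weighted trees. Our goal is a simpler proof of this result, which is restated in full as Theorem~\ref{theo:main}. The argument in \cite{LP}, the only earlier one that we know, starts from Flajolet's formula for Dyck paths \cite{Flaj} and extends it to unrestricted paths through a decoupling identity and computations with Laurent series. It then builds a grafting bijection for each class of trees. Two of the formulas are proved by induction, and the other two are deduced from these by regrouping multiple sums.

Here we observe that each of the sequences $m$, $\alpha$ and $\omega/2$ has the form
\[
m_n+\sum_{\substack{c_1+\cdots+c_s=n\\ s\geq2,\ c_j\geq1}}f(c_1,\ldots,c_s)\,m_{c_1}\cdots m_{c_s}
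\]
for an explicit function $f$. Any two sequences of this form are related by one tree formula (Lemma~\ref{lem:cancel}). To prove it we substitute the definitions and find that every tree of height at least two acquires a factor $f-f=0$. The four formulas of \cite{LP} correspond to four ordered pairs of sequences, and the edge colors merely index the terms of the function $f$ that belongs to $\omega/2$. We need no generating functions and no induction on trees, and the proof of Theorem~\ref{theo:main} quotes no outside result.

The ingredients have well-known precedents. The path count in Lemma~\ref{lem:paths} is Flajolet's for Dyck paths. For unrestricted paths it appears in Cicuta, Contedini and Molinari \cite[Section 3 and Proposition 5]{CCM}, who also describe the method of inserting peaks that we use. Tree expansions for the inverse of a formal map are classical; see Bass, Connell and Wright \cite{BCW}, and Johnston and Prochno \cite[Theorem 2.3]{JP}. The case $g=0$ of Lemma~\ref{lem:cancel} is an expansion of this kind. Verifying an inversion by grouping grafted trees according to the tree that they form is also a known device, see Loday \cite{Lod} and Bacher \cite[Section 5]{Bac}. Our contribution is to reduce all the tree formulas of \cite{LP} to one such cancellation, by giving the root a weight of its own. Finally, Popescu \cite[Remark 2]{Pop} had earlier met the system relating $\omega$ to $m$, in another normalization, and computed the first terms of its inverse.

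Section~\ref{sec:paths} counts the paths, and Section~\ref{sec:seq} puts $\alpha$ and $\omega/2$ in the form displayed above. Section~\ref{sec:trees} proves the tree formulas. Section~\ref{sec:asymp}, on which that proof does not depend, recalls why $\alpha_n$ and $\omega_n$ are the limiting moments.

\section{Lattice paths and their profiles}\label{sec:paths}

Let $\Comp(n)$ be the set of compositions of $n$, that is, of sequences $c=(c_1,\ldots,c_s)$ of positive integers with sum $n$. The only composition of $0$ is the empty one, $e$. Write $\Comp_*(n)$ for the set of compositions of $n$ with at least two parts. For a sequence $x=(x_n)_{n\geq1}$ and compositions $c,p,q$, put
\[
x(c):=\prod_{j=1}^{s}x_{c_j},\qquad
\rho_1(c):=\prod_{j=1}^{s-1}\binom{c_j+c_{j+1}-1}{c_j-1},\qquad
\rho_2(p,q):=\binom{p_1+q_1}{p_1}\rho_1(p)\,\rho_1(q).
\]
Empty products equal $1$, and the first part of $e$ is read as $0$. Thus $\rho_2(c,e)=\rho_2(e,c)=\rho_1(c)$.

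Let $\mathcal{P}_n$ be the set of paths $\gamma=(\gamma_0,\ldots,\gamma_{2n})$ on $\mathbb{Z}$ with steps $\pm1$ and $\gamma_0=\gamma_{2n}=0$. The nonnegative ones form the set $\mathcal{D}_n$ of Dyck paths. Denote by $d_h$ the number of steps of $\gamma$ from $h+1$ to $h$, which is also the number of its steps from $h$ to $h+1$. The \emph{weight} of $\gamma$ is
\[
w(\gamma):=\prod_{h\in\mathbb{Z}}a_h^{d_h}.
\]
The \emph{profile} of $\gamma$ is the pair of compositions $p=(d_0,d_1,\ldots)$ and $q=(d_{-1},d_{-2},\ldots)$, with the trailing zeros dropped. Dyck paths are the paths with $q=e$.

\begin{lemma}\label{lem:paths}
For any compositions $p$ and $q$, exactly $\rho_2(p,q)$ paths have profile $(p,q)$.
\end{lemma}

\begin{proof}
If $p$ and $q$ have at most one part each, the paths are the concatenations, in any order, of $p_1$ blocks up--down and $q_1$ blocks down--up. There are $\binom{p_1+q_1}{p_1}$ of them.

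Otherwise, since $\gamma\mapsto-\gamma$ exchanges $p$ and $q$, we may assume that $p$ has $s\geq2$ parts. A path with this profile reaches its maximum $s$ at $p_s$ peaks up--down. Erasing these peaks leaves a path with profile $(p',q)$, where $p'=(p_1,\ldots,p_{s-1})$. Conversely, any path with profile $(p',q)$ visits its maximum $s-1$ exactly $p_{s-1}$ times, and its preimages are obtained by distributing $p_s$ identical peaks among these visits. The number of ways is
\[
\binom{p_{s-1}+p_s-1}{p_{s-1}-1}=\frac{\rho_2(p,q)}{\rho_2(p',q)},
\]
so the claim follows by induction on the total number of parts.
\end{proof}

\section{The sequences $(\alpha_n)$ and $(\omega_n)$}\label{sec:seq}

As in \cite{LP}, we take as definitions
\[
\alpha_n:=\sum_{\gamma\in\mathcal{D}_n}\E\,w(\gamma),\qquad
\omega_n:=\sum_{\gamma\in\mathcal{P}_n}\E\,w(\gamma).
\]
For a nonempty composition $c=(c_1,\ldots,c_s)$ and $0\leq j\leq s$, set
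\begin{equation}\label{eq:theta}
\rho_2(c;j):=\rho_2\bigl((c_1,\ldots,c_j),(c_{j+1},\ldots,c_s)\bigr),\qquad
\theta(c):=\frac12\sum_{j=0}^{s}\rho_2(c;j).
\end{equation}
The terms $j=0$ and $j=s$ both equal $\rho_1(c)$, so
\begin{equation}\label{eq:proper}
\frac12\sum_{0<j<s}\rho_2(c;j)=\theta(c)-\rho_1(c).
\end{equation}

\begin{proposition}
For $n\geq1$,
\begin{equation}\label{eq:forward}
\alpha_n=m_n+\sum_{c\in\Comp_*(n)}\rho_1(c)\,m(c),\qquad
\frac{\omega_n}{2}=m_n+\sum_{c\in\Comp_*(n)}\theta(c)\,m(c).
\end{equation}
\end{proposition}

\begin{proof}
By independence, a path with profile $(p,q)$ has expected weight $m(c)$, where $c\in\Comp(n)$ is the concatenation of $p$ and $q$. By Lemma~\ref{lem:paths}, a given $c$ arises from $\rho_1(c)$ paths in $\mathcal{D}_n$ and from $2\theta(c)$ paths in $\mathcal{P}_n$. For $c=(n)$ we have $\rho_1(c)=\theta(c)=1$.
\end{proof}

\section{Trees and moment relations}\label{sec:trees}

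All our trees are finite, rooted and planar. Each vertex has a positive integer \emph{value}, and the value of an internal vertex is the sum of the values of its children. For an internal vertex $v$, let $c(v)$ list the values of its children from left to right. For a tree $t$, let $\lambda(t)$ list the values of its leaves from left to right. In a one-vertex tree the root counts as a leaf. A vertex with at least two children is \emph{multi-branching}.

\subsection{Reduced trees and a cancellation identity}

A tree is \emph{reduced} if all its internal vertices are multi-branching. Let $\mathcal{R}_n$ be the finite set of reduced trees whose root has value $n$.

\begin{lemma}\label{lem:cancel}
Let $(m_n)_{n\geq1}$ be any real sequence, let $f$ and $g$ be real functions on compositions, and put
\[
x_n=m_n+\sum_{c\in\Comp_*(n)}f(c)\,m(c),\qquad
y_n=m_n+\sum_{c\in\Comp_*(n)}g(c)\,m(c).
\]
For an internal vertex $v$ of a reduced tree, let $k(v)=g(c(v))-f(c(v))$ if $v$ is the root, and $k(v)=-f(c(v))$ otherwise. Then for $n\geq1$,
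\begin{equation}\label{eq:cancel}
y_n=\sum_{t\in\mathcal{R}_n}x(\lambda(t))\prod_{v\ \mathrm{internal}}k(v).
\end{equation}
\end{lemma}

\begin{proof}
On the right-hand side, replace each factor $x_r$ by its definition and expand. A leaf of value $r$ then either remains a leaf, with factor $m_r$, or receives children with values $c\in\Comp_*(r)$, with factor $f(c)\,m(c)$. Let $u\in\mathcal{R}_n$ be the enlarged tree, and $S$ the set of vertices that received children.

Call an internal vertex a \emph{twig} if all its children are leaves. Then $S$ is a set of twigs of $u$. Every pair $(u,S)$ of this kind occurs exactly once, since $t$ is recovered by deleting the children of the vertices in $S$. A twig $v$ contributes $f(c(v))$ if it lies in $S$, and $k(v)$ if not. Summing over $S$, we turn the right-hand side of \eqref{eq:cancel} into
\[
\sum_{u\in\mathcal{R}_n}m(\lambda(u))
\prod_{\substack{v\ \mathrm{internal},\\ \mathrm{not\ a\ twig}}}k(v)\
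\prod_{v\ \mathrm{twig}}\bigl(k(v)+f(c(v))\bigr).
\]
The factor of a twig is $0$ unless the twig is the root. If $u$ has height at least $2$, the parent of a deepest leaf is a twig other than the root, so $u$ contributes nothing. The tree of height $0$ contributes $m_n$, and the tree of height $1$ with leaves $c\in\Comp_*(n)$ contributes $g(c)\,m(c)$. The total is $y_n$.
\end{proof}

\subsection{The four classes of trees}

We now recall the trees and weights of \cite[Section 4]{LP}. A tree is \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(a)] All leaves are at the same depth $d\geq0$.
\item[(b)] There is a multi-branching vertex at each depth less than $d$.
\item[(c)] An only child (the unique child of its parent) is never multi-branching.
\end{itemize}
A \emph{cut} at a vertex with $s\geq2$ children is an integer $0\leq j\leq s$. It colors the edges to the first $j$ children blue, and the edges to the other children red. It is \emph{proper} if $0<j<s$. For a nonempty composition $c$, the class $\mathcal{T}_i(c)$ consists of the admissible trees with $\lambda(t)=c$, equipped with:
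\begin{itemize}
\item[] $i=1$: no colors;
\item[] $i=2$: a proper cut at the root;
\item[] $i=3$: a cut at every multi-branching vertex;
\item[] $i=4$: a cut at every multi-branching vertex, the one at the root being proper.
\end{itemize}
For $i\geq2$, an edge that is not colored by a cut takes the color of the edge just above it. The one-vertex tree of value $n$ has no cuts, and belongs to all four classes $\mathcal{T}_i((n))$.

The weight $w_i(t)$ of $t\in\mathcal{T}_i(c)$ is the product of the weights of its vertices. An only child has weight $1$. The weight of any other vertex $v$ is given by the following table, in which $j$ is the cut at $v$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
 & \multicolumn{2}{c|}{v\text{ multi-branching}} & \multicolumn{2}{c}{v\text{ not multi-branching}}\\
i & \text{root} & \text{not the root} & \text{root} & \text{not the root}\\ \hline
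1 & -\rho_1(c(v)) & -\rho_1(c(v)) & 1 & 1\\
2 & \rho_2(c(v);j) & -\rho_1(c(v)) & 2 & 1\\
3,\,4 & -\tfrac12\rho_2(c(v);j) & -\tfrac12\rho_2(c(v);j) & \tfrac12 & \tfrac12
\end{array}
\]
By (b), the root fails to be multi-branching only in the one-vertex tree. Finally, set
\[
\phi_i(c):=\sum_{t\in\mathcal{T}_i(c)}w_i(t).
\]

\begin{theorem}[L\'opez-Garc\'ia and Prokhorov]\label{theo:main}
Let the $a_h$ be positive and i.i.d., with finite moments $m_k$ of all orders. For every $n\geq1$,
\begin{align}
m_n&=\sum_{c\in\Comp(n)}\phi_1(c)\,\alpha(c), &
\omega_n&=\sum_{c\in\Comp(n)}\phi_2(c)\,\alpha(c),\label{eq:main12}\\
m_n&=\sum_{c\in\Comp(n)}\phi_3(c)\,\omega(c), &
\alpha_n&=\sum_{c\in\Comp(n)}\phi_4(c)\,\omega(c).\label{eq:main34}
\end{align}
In addition,
\begin{equation}\label{eq:sums}
\sum_{c\in\Comp(n)}\phi_1(c)=0\quad(n\geq2),\qquad
\sum_{c\in\Comp(n)}\phi_2(c)=2n\quad(n\geq1).
\end{equation}
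\end{theorem}

\begin{proof}
By (c), the only children in an admissible tree form chains of constant value that run down to leaves. Deleting them gives a reduced tree with the same $\lambda$. This is a bijection: by (a) and (b), the one way to reverse it is to prolong every leaf of the reduced tree to the depth of its deepest leaf, and the ancestors of that leaf ensure (b). The deleted vertices have weight $1$ and carry no cuts. We may therefore compute $\phi_i$ on reduced trees.

On a fixed reduced tree the cuts are chosen independently, and each affects the weight of its own vertex only. So we can sum over them one vertex at a time. By \eqref{eq:theta} and \eqref{eq:proper}, this leaves at each internal vertex $v$ the function of $c(v)$ shown on the left below.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cc||cc|cc}
i & \text{root} & \text{not the root} & f & x & g & y\\ \hline
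1 & -\rho_1 & -\rho_1 & \rho_1 & \alpha & 0 & m\\
2 & 2(\theta-\rho_1) & -\rho_1 & \rho_1 & \alpha & \theta & \omega/2\\
3 & -\theta & -\theta & \theta & \omega/2 & 0 & m\\
4 & \rho_1-\theta & -\theta & \theta & \omega/2 & \rho_1 & \alpha
\end{array}
\]
By \eqref{eq:forward}, Lemma~\ref{lem:cancel} applies to the data on the right. For $i=1$, identity \eqref{eq:cancel} is the required formula. For $i=2$ we multiply it by $2$, which accounts both for the factor $2$ at the root and for the weight of the one-vertex tree. For $i=3,4$, each leaf of the reduced tree has weight $\frac12$, which turns its factor $\omega_r$ into $x_r=\omega_r/2$, and \eqref{eq:cancel} is again the required formula.

This argument used only \eqref{eq:forward}. Hence \eqref{eq:main12} holds for every real sequence $m$, if $\alpha$ and $\omega$ are defined by \eqref{eq:forward}. Take $m_1=1$ and $m_n=0$ for $n\geq2$. Only the composition $(1,\ldots,1)$ contributes, so $\alpha_n=1$ and $\omega_n=1+2(n-1)+1=2n$ for all $n\geq1$. Then \eqref{eq:main12} gives \eqref{eq:sums}.
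\end{proof}

The specialization in the last paragraph is the one used in \cite{LP}. Starting from $m$ rather than from $\alpha$ saves an induction.

As an illustration, take $n=3$. The set $\mathcal{R}_3$ has six elements, and with $b=g-f$ identity \eqref{eq:cancel} reads
\[
y_3=x_3+\bigl(b(2,1)+b(1,2)\bigr)\bigl(x_2-f(1,1)\,x_1^2\bigr)x_1+b(1,1,1)\,x_1^3.
\]
At $(1,1)$, $(2,1)$, $(1,2)$, $(1,1,1)$, the values of $\rho_1$ are $1,2,1,1$ and those of $\theta$ are $2,\frac72,\frac52,3$. The four rows of the last table yield
\begin{align*}
m_3&=\alpha_3-3\alpha_2\alpha_1+2\alpha_1^3, &
\omega_3&=2\alpha_3+6\alpha_2\alpha_1-2\alpha_1^3,\\
m_3&=\tfrac12\omega_3-\tfrac32\omega_2\omega_1+\tfrac98\omega_1^3, &
\alpha_3&=\tfrac12\omega_3-\tfrac34\omega_2\omega_1+\tfrac12\omega_1^3,
\end{align*}
in agreement with \cite{LP}.

\section{Asymptotics of the moments}\label{sec:asymp}

For completeness we include the standard link with the measures in \eqref{eq:measures}, as in \cite[Section 5]{LP}.

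\begin{proposition}
The odd moments of $\sigma_N$ and $\tau_N$ vanish, and for each $n\geq0$,
\[
\lim_{N\to\infty}\E\int x^{2n}\,d\sigma_N(x)=\omega_n,\qquad
\lim_{N\to\infty}\E\int x^{2n}\,d\tau_N(x)=\alpha_n.
\]
\end{proposition}

\begin{proof}
The entry $J_N^k(i,i)$ is a sum over paths in $\{1,\ldots,N\}$ that go from $i$ to $i$ in $k$ steps $\pm1$. There are none if $k$ is odd. If $k=2n$, such a path is a translate $\gamma+i$ of some $\gamma\in\mathcal{P}_n$. It contributes $\prod_h a_{h+i}^{d_h}$, which has the same expectation as $w(\gamma)$. Hence
\[
\E\,J_N^{2n}(i,i)=\sum_{\gamma\in\mathcal{P}_n:\ 1\leq\gamma+i\leq N}\E\,w(\gamma).
\]
This sum always lies in $[0,\omega_n]$. It equals $\omega_n$ if $n<i\leq N-n$, and it equals $\alpha_n$ if $i=1$ and $N>n$. Both limits now follow from \eqref{eq:measures}.
\end{proof}

\begin{remark}
If all moments of a sequence of probability measures converge to those of a probability measure that is determined by its moments, then the sequence converges weakly to that measure \cite[Theorem 30.2]{Bill}. So if exactly one probability measure has even moments $\omega_n$ and odd moments $0$, it is the weak limit of $\E\sigma_N$. The same holds for $\alpha_n$ and $\E\tau_N$. Theorem~\ref{theo:main} needs no such assumption.
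\end{remark}

\end{document}
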